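# On the Number of Zeros Forced by $k$ Zeros of a Copositive Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** A face of the copositive cone $\mathcal{COP}^p$ can be specified by means of $k$ prescribed zeros in the standard simplex, and its matrices may then be forced to share further zeros. We ask how many. We prove that the largest possible number of isolated zeros, over all orders $p$, is $k$ for $k\le 3$ and $2^{k-1}$ for $k\ge4$. For $k\ge 4$, this number is attained if and only if $p\ge 2k-2$, and only by vertex sets of combinatorial cubes. The upper bound comes from an inequality for the maximal convex subsets of the zero set of any copositive matrix. For $k\ge2$ and $p\ge5(k-1)$, we also find the exact maximum number of minimal zeros. Finally, for rational data, we show that the minimal zeros can be computed in polynomial time for each fixed $k$. When $k$ is part of the input, deciding whether they coincide with the prescribed zeros is coNP-hard.

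## 1. Introduction

This paper concerns the relation between two finite descriptions of a face of the cone $\mathcal{COP}^p$ of copositive matrices. One is a set $V$ of vectors used to define the face. The other is the set $V_0$ of its minimal zeros.

Minimal zeros of a matrix were introduced by Hildebrand [1] and used by Dickinson and Hildebrand [2] to describe its minimal face. Kostyukova and Tchemisova [3] showed that, once $V_0$ is known along with the defining data, one can write down the span of the face, its dual cone and its minimal exposed face. They proved that a single defining vector forces no other zero [3, Lemma 8]. Using a matrix from [4], they also found a face of $\mathcal{COP}^{11}$ which is defined by 18 vectors and has 33 isolated zeros [3, Example 5]. These two facts suggest a question that, to our knowledge, has not been considered: *how many zeros can $k$ prescribed zeros force?*

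The counting results that we know of are expressed in terms of the order $p$. The supports of minimal zeros form an antichain [1], and so do the supports of the maximal polytopes of zeros [5]. Hence there are at most $\binom{p}{\lfloor p/2\rfloor}$ of each. Matrices with many isolated zeros or local minimizers are constructed in [4,6,7]. These results do not say whether the number of isolated zeros is bounded in terms of $k$ at all.

We prove the following statements about faces defined by $k$ vectors.

1. The maximum number of isolated zeros is $k$ for $k\le3$ and $2^{k-1}$ for $k\ge4$. For $k\geq 4$, every extremal zero set is the vertex set of a combinatorial cube, and the least order in which one occurs is $2k-2$.
2. For $k\ge2$ and $p\ge5(k-1)$, the maximum number of minimal zeros equals the maximum number of vertices of a $(k-1)$-polytope with at most $p$ facets.
3. For rational data, finding $V_0$ (a problem raised in [3, Remark 5]) takes polynomial time for fixed $k$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(k)$.

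The algorithm of [5] also finds minimal zeros, but it starts from a known matrix and searches through its principal submatrices. In item 3, no matrix of the face is given.

Section 2 fixes the notation. Section 3 proves the basic inequality and treats its extremal case. Items 1 and 2 are proved in Section 4, and item 3 in Section 5. Examples follow in Section 6, and Section 7 collects the conclusions.

## 2. Basic Notation and Preliminary Results

### 2.1. Faces and Their Zeros

We write $[p]:=\{1,\dots,p\}$, $\mathbf e_l$ for the unit vectors, $\mathbf e$ for the all-ones vector, and $T:=\{\mathbf t\in\mathbb R^p_+:\mathbf e^\top\mathbf t=1\}$. The dimension of a set means the dimension of its affine hull. A symmetric matrix $D$ belongs to $\mathcal{COP}^p$ if $\mathbf t^\top D\mathbf t\ge0$ on $T$. Its *zero set* is $Z(D):=\{\mathbf t\in T:\mathbf t^\top D\mathbf t=0\}$. The first-order optimality conditions give

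$$D\mathbf t\ge0,\qquad t_l\,(D\mathbf t)_l=0\qquad\forall\,\mathbf t\in Z(D),\ l\in[p].\tag{1}$$

Let $V=\{\mathbf t(i),\,i\in[k]\}\subset T$ and $\mathcal L=\{L(i),\,i\in[k]\}$, where $k\ge1$ and $\operatorname{supp}\mathbf t(i)\subset L(i)\subset[p]$. We say that the face

$$\mathcal K=\mathcal K(V,\mathcal L):=\{D\in\mathcal{COP}^p:\ (D\mathbf t(i))_l=0,\ l\in L(i),\ i\in[k]\}$$

is *defined by $k$ vectors*. Every proper face has this form for some $k$ [3, Lemma 2]. If $L(i)=\operatorname{supp}\mathbf t(i)$ for all $i$, we write $\mathcal K(V)$. By (1), this is the exposed face $\{D\in\mathcal{COP}^p:V\subset Z(D)\}$.

The zero set of $\mathcal K$ is $T_0(\mathcal K):=\bigcap_{D\in\mathcal K}Z(D)$. Its *minimal zeros* are the vertices of $\operatorname{conv}T_0(\mathcal K)$, and they form the set $V_0(\mathcal K)$. For a minimal zero $\boldsymbol\tau$, put
$$M(\boldsymbol\tau):=\{l:(D\boldsymbol\tau)_l=0\ \ \forall D\in\mathcal K\}.$$
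By [3, Lemma 3],

$$T_0(\mathcal K)=Z(\widehat D)\quad\text{for some }\widehat D\in\mathcal K.\tag{2}$$

The orthogonal projector onto $(\operatorname{span}V)^\perp$ belongs to $\mathcal K$. Therefore

$$V\subset T_0(\mathcal K)\subset\operatorname{aff}V,\qquad\dim T_0(\mathcal K)\le k-1.\tag{3}$$

### 2.2. Pieces of a Zero Set

Fix $D\in\mathcal{COP}^p$ with $Z:=Z(D)\ne\varnothing$. A *piece* of $Z$ is a convex subset of $Z$ that is maximal under inclusion. The pieces cover $Z$, and every isolated zero is a piece. A description of the pieces by cliques of a graph is given in [5].

Consider the linear functions $b_l(\mathbf t):=t_l$ and $y_l(\mathbf t):=(D\mathbf t)_l$. By (1), they are nonnegative on $Z$ and their product vanishes there.

**Lemma 1.** *Let $C$ be a piece of $Z$.*

**(i)** *We have $C=T\cap\operatorname{aff}C$. Thus $C$ is a polytope with at most $p$ facets.*

**(ii)** *For each $l$, one of $b_l,y_l$ vanishes identically on $C$.*

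**(iii)** *If $C'\ne C$ is another piece, then there is $l$ such that $b_l\not\equiv0$ on $C$ and $y_l\not\equiv0$ on $C'$. For this index, $y_l\equiv0$ on $C$ and $b_l\equiv0$ on $C'$.*

**Proof.** (i) A polynomial vanishing on a convex set vanishes on its affine hull. So $T\cap\operatorname{aff}C$ is a convex subset of $Z$ containing $C$.

(ii) Otherwise both functions would be positive at the midpoint of two points of $C$, contrary to (1).

(iii) If $\boldsymbol\tau^\top D\boldsymbol\sigma=0$ for all $\boldsymbol\tau\in C$ and $\boldsymbol\sigma\in C'$, then $\operatorname{conv}(C\cup C')\subset Z$, contrary to maximality. Hence one of the sums $\boldsymbol\tau^\top D\boldsymbol\sigma=\sum_lb_l(\boldsymbol\tau)y_l(\boldsymbol\sigma)$ has a nonzero term. The last assertion follows from (ii). □

### 2.3. Polytopes as Sections of the Simplex

Let $Q=\{\mathbf x\in\mathbb R^d:\beta_l(\mathbf x)\ge0,\ l\in[p]\}$ be a polytope of dimension $d\ge1$, where the $\beta_l$ are affine. Write $\bar{\mathbf x}$ for the column vector $(1,\mathbf x)$. Define $B\in\mathbb R^{p\times(d+1)}$ and the map $\pi$ by

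$$B\bar{\mathbf x}=(\beta_l(\mathbf x))_{l\in[p]},\qquad\pi(\mathbf x):=B\bar{\mathbf x}/(\mathbf e^\top B\bar{\mathbf x}).\tag{4}$$

Then $\{\mathbf z:B\mathbf z\ge0\}$ is the cone over $\{1\}\times Q$, the matrix $B$ has rank $d+1$, and $\pi$ is a projective bijection of $Q$ onto $T\cap\operatorname{im}B$. For any matrix $B$, we denote by $\Pi_B$ the orthogonal projector onto $(\operatorname{im}B)^\perp$.

## 3. On the Number of Pieces of a Zero Set

### 3.1. An Inequality Independent of the Order

The next inequality is reminiscent of the refined Bézout bound for intersections of quadrics [8, Section 12.3]. Here the quadrics $b_ly_l$ are reducible, which permits a direct proof.

**Theorem 1.** *Let $D\in\mathcal{COP}^p$, and let $\mathcal C$ be a nonempty family of pieces of $Z(D)$ whose union has dimension $d$. Then*

$$\sum_{C\in\mathcal C}2^{\dim C}\le2^d.\tag{5}$$

*In particular, a zero set of dimension $d$ has at most $2^d$ pieces.*

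**Proof.** We use induction on $d$. The assertion is clear if $\mathcal C$ has one member, which covers the case $d=0$.

Otherwise, choose distinct $C,C'\in\mathcal C$ and an index $l$ as in Lemma 1(iii). Let $\mathcal C_1$ consist of the members of $\mathcal C$ on which $b_l\equiv0$, and let $\mathcal C_2:=\mathcal C\setminus\mathcal C_1$. Both families are nonempty, and $y_l\equiv0$ on each member of $\mathcal C_2$. Neither $b_l$ nor $y_l$ vanishes on the whole union of $\mathcal C$. So the union of each $\mathcal C_j$ has dimension at most $d-1$, and each family contributes at most $2^{d-1}$ to the sum. □

**Remark 1.** *If $\mu$ is the minimum of $\mathbf t^\top A\mathbf t$ over $T$, then the minimizers are the zeros of the copositive matrix $A-\mu\mathbf e\mathbf e^\top$. Thus the results of this section apply to the set of global minimizers of any standard quadratic program.*

### 3.2. The Extremal Case

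**Theorem 2.** *Let $D\in\mathcal{COP}^p$, and suppose that $Z=Z(D)$ has dimension $d\ge1$ and has $2^d$ pieces. Then:*

**(i)** *$Z$ is the vertex set of a polytope combinatorially equivalent to the $d$-cube;*

**(ii)** *for each facet $F$ of this polytope, there is an index $l=l(F)$ such that*
$$\{\mathbf t\in Z:b_l(\mathbf t)=0\}=\{\mathbf t\in Z:y_l(\mathbf t)>0\}=Z\cap F.$$
*In particular, $p\ge2d$.*

*Conversely, the vertex set of every combinatorial $d$-cube is projectively equivalent to the zero set of a matrix in $\mathcal{COP}^{2d}$.*

**Proof.** By (5), all pieces are points, and $|W|\le2^{\dim W}$ for every nonempty $W\subset Z$. Call $W$ *full* if equality holds. By Lemma 1(iii), for $\boldsymbol\tau\in Z$ the linear function $\boldsymbol\tau^\top D\mathbf t$ is positive on $Z\setminus\{\boldsymbol\tau\}$, while it vanishes at $\boldsymbol\tau$. So all points of $W$ are vertices of $\operatorname{conv}W$. We identify this polytope and its faces with their vertex sets.

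Say that $l$ *splits* $W$ if neither $b_l$ nor $y_l$ vanishes identically on $W$. By Lemma 1(iii), such an index exists whenever $|W|\ge2$.

Let $l$ split a full set $W$ of dimension $s$. The sets $W\cap\{b_l=0\}$ and $W\cap\{y_l=0\}$ cover $W$ and have dimension at most $s-1$. Counting points shows that they are disjoint and full of dimension $s-1$. Since $b_l,y_l\ge0$ on $W$, they are facets of $W$. We call such facets *halves* of $W$.

*Claim: a full set $W$ of dimension $s\ge1$ has exactly $2s$ facets, and all of them are halves.*

This is clear for $s=1$. Let $s\ge2$, let $F$ be a half of $W$, and let $G$ be a facet adjacent to $F$. By induction, the ridge $F\cap G$ is a half of $F$ for some index $l$. This index also splits $W$, and one of the corresponding halves of $W$ meets $F$ exactly in $F\cap G$. A ridge lies in only two facets, so this half is $G$. The adjacency graph of the facets is connected, and hence all facets are halves.

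Now let $F,F'$ be the two halves given by one index $l$. Any other facet $G$ is full and is contained in neither of them. Thus $l$ splits $G$, and $\dim(G\cap F)=s-2$. So the facets adjacent to $F$ are exactly those other than $F$ and $F'$. By induction there are $2(s-1)$ of them, which proves the claim.

The $2d$ facets of $Z$ therefore form $d$ pairs, each of which partitions $Z$. Recording which facet of each pair contains a given point defines a map $Z\to\{0,1\}^d$. This map is injective, because a vertex is determined by the facets containing it. Since $|Z|=2^d$, it is bijective, and it carries facets to facets of the standard cube. This proves (i).

Given a facet $F$, take $\boldsymbol\tau\notin F$ and $\boldsymbol\sigma\in F$ whose images in $\{0,1\}^d$ differ in one coordinate. Lemma 1(iii) gives $l$ with $b_l(\boldsymbol\tau)>0$ and $y_l(\boldsymbol\sigma)>0$. The half $Z\cap\{b_l=0\}$ contains $\boldsymbol\sigma$ but not $\boldsymbol\tau$, so it equals $F$. Its complement is $Z\cap\{y_l=0\}$. This proves (ii).

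For the converse, let $Q$ be a combinatorial cube whose pairs of opposite facets are $\beta_j=0$ and $\beta_{d+j}=0$, $j\in[d]$. In the notation of (4), put

$$D:=\Pi_B+\sum_{j=1}^d(\mathbf e_j\mathbf e_{d+j}^\top+\mathbf e_{d+j}\mathbf e_j^\top).\tag{6}$$

This matrix is copositive. Its zeros are the points $\pi(\mathbf x)$ such that $\mathbf x\in Q$ lies on one facet of each pair, that is, such that $\mathbf x$ is a vertex. □

## 4. Faces of $\mathcal{COP}^p$ Defined by $k$ Vectors

### 4.1. Isolated Zeros

Put $\varphi(k):=k$ for $k\le3$ and $\varphi(k):=2^{k-1}$ for $k\ge4$.

**Theorem 3.** **(i)** *If $\mathcal K$ is defined by $k$ vectors, then $T_0(\mathcal K)$ has at most $\varphi(k)$ pieces. Hence it has at most $\varphi(k)$ connected components and at most $\varphi(k)$ isolated points.*

**(ii)** *If $k\le3$ and $p\ge k$, or if $k\ge4$ and $p\ge2k-2$, then some exposed face of $\mathcal{COP}^p$ defined by $k$ rational vectors has exactly $\varphi(k)$ zeros.*

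**(iii)** *If $k\ge4$ and a face defined by $k$ vectors has $\varphi(k)$ pieces, then its zero set is the vertex set of a combinatorial $(k-1)$-cube, and $p\ge2k-2$.*

**Proof.** Relations (2), (3) and Theorem 1 give the bound $2^{k-1}$. Together with Theorem 2, they also give (iii). It remains to prove (i) for $k=3$, and to prove (ii).

Suppose that $k=3$ and that there are four pieces. By Theorem 2 applied to $\widehat D$, the zeros are the vertices of a quadrilateral. One vertex $\boldsymbol\sigma$ is not in $V$. Let $F_1,F_2$ be the edges not containing $\boldsymbol\sigma$, so that $V\subset F_1\cup F_2$. Put $l_j:=l(F_j)$ and
$$N:=\mathbf e_{l_1}\mathbf e_{l_2}^\top+\mathbf e_{l_2}\mathbf e_{l_1}^\top\in\mathcal{COP}^p.$$

Only the coordinates $l_1,l_2$ of $N\mathbf t(i)$ can be nonzero. If $(N\mathbf t(i))_{l_1}=t_{l_2}(i)\ne0$, then $\mathbf t(i)\notin F_2$, and so $\mathbf t(i)\in F_1$. By Theorem 2(ii), $(\widehat D\mathbf t(i))_{l_1}>0$. Since $\widehat D\in\mathcal K$, this gives $l_1\notin L(i)$. The same argument applies to $l_2$. Hence $N\in\mathcal K$. But $\boldsymbol\sigma^\top N\boldsymbol\sigma>0$, which contradicts $\boldsymbol\sigma\in T_0(\mathcal K)$. This proves (i).

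We turn to (ii). For $k\le3$, take $V=\{\mathbf e_1,\dots,\mathbf e_k\}$. This is the zero set of the copositive form $\sum_{l<l'}t_lt_{l'}+\sum_{l>k}t_l^2$.

For $k\ge4$, put $d:=k-1\ge3$. For $\mathbf x\in[0,1]^d$, let
$$\pi(\mathbf x)=\tfrac1d(\mathbf x,\ \mathbf e-\mathbf x,\ \mathbf 0)\in\mathbb R^p,$$
and take
$$V:=\{\pi(\mathbf e_1),\dots,\pi(\mathbf e_d),\pi(\mathbf e)\}.\tag{7}$$
The matrix (6) belongs to $\mathcal K(V)$, so $T_0(\mathcal K(V))\subset\pi(\{0,1\}^d)$.

For the reverse inclusion we use the symmetrization argument of Minsky and Papert [9]. Let $D\in\mathcal K(V)$ and $h(\mathbf x):=\pi(\mathbf x)^\top D\pi(\mathbf x)$. Denote by $\psi(\nu)$ the mean of $h$ over the points of $\{0,1\}^d$ with $\nu$ ones. On these points, $x_i$ and $x_i^2$ have mean $\nu/d$, and $x_ix_j$ with $i\ne j$ has mean $\nu(\nu-1)/(d(d-1))$. So $\psi$ is a polynomial of degree at most two, and it is nonnegative on $\{0,\dots,d\}$.

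By (7), $\psi(1)=\psi(d)=0$, whence $\psi(\nu)=c(\nu-1)(\nu-d)$. The inequalities $\psi(0)=cd\ge0$ and $\psi(2)=c(2-d)\ge0$ force $c=0$. As $h\ge0$ on $\{0,1\}^d$, it vanishes at all $2^d$ points. □

For the standard cube, the contrast between three and four points reflects the known fact that the cut polytope is 3-neighborly [10]. Theorem 3 shows that the same threshold holds for arbitrary faces, exposed or not.

### 4.2. Minimal Zeros

Let $U(s,p)$ be the largest number of vertices of an $s$-polytope with at most $p$ facets, where $p>s$. McMullen's Upper Bound Theorem [11] states that

$$U(2m,p)=\frac p{p-2m}\binom{p-m-1}m,\qquad U(2m+1,p)=2\binom{p-m-1}m.\tag{8}$$

Keiding [12] applied this theorem to complementary solutions in bimatrix games. In our setting it bounds the vertices of each piece separately. The next result shows that, for large $p$, all the pieces together can do no better than a single one.

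**Theorem 4.** *Let $k\ge2$ and $p\ge5(k-1)$. The maximum of $|V_0(\mathcal K)|$ over the faces of $\mathcal{COP}^p$ defined by $k$ vectors is $U(k-1,p)$. It is attained by an exposed face.*

**Proof.** Put $\delta:=k-1$ and $c_s:=U(s,p)/2^s$. By (8), $c_{2m+1}\le c_{2m}$. For $1\le m\le\delta/2$ we have $m\le p/10$, and therefore
$$\frac{c_{2m+1}}{c_{2m-2}}=\frac{(p-2m+2)(p-2m+1)(p-2m)}{4mp(p-m)}\ge\frac{(4/5)^3}{2/5}>1.$$
Thus $c_{2m-1}\le c_{2m-2}\le c_{2m+1}\le c_{2m}$ for these $m$. It follows that

$$c_s\le c_\delta\quad(0\le s\le\delta-2),\qquad U(\delta-1,p)\le U(\delta,p).\tag{9}$$

For odd $\delta=2m+1$, the second inequality follows instead from $U(\delta,p)/U(\delta-1,p)=2(p-2m)/p\ge1$.

Let $Z:=T_0(\mathcal K)=Z(\widehat D)$. By (3), $\dim Z\le\delta$.

*Case 1: all pieces have dimension at most $\delta-2$.* A minimal zero is a vertex of any piece containing it. By Lemma 1(i), (9) and (5),
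$$|V_0(\mathcal K)|\le\sum_CU(\dim C,p)\le c_\delta\sum_C2^{\dim C}\le U(\delta,p).$$

*Case 2: some piece $C$ has dimension at least $\delta-1$.* The polytope $P:=T\cap\operatorname{aff}Z$ has dimension $\delta-1$ or $\delta$, and it has at most $p$ facets. By (9), it suffices to show that every minimal zero is a vertex of $P$.

If $C$ is the only piece, then $Z=P$. Otherwise, (5) shows that $\operatorname{aff}C$ is a hyperplane of $\operatorname{aff}Z$. By Lemma 1(iii), with $C$ as the second piece, this hyperplane is given by an equation $b_l=0$. Hence, on $\operatorname{aff}Z$,
$$\mathbf t^\top\widehat D\mathbf t=b_l(\mathbf t)g(\mathbf t)$$
with $g$ affine. Since $b_l>0$ on the relative interior of $P$, we have $g\ge0$ on $P$. So $Z$ is the union of the faces $P\cap\{b_l=0\}$ and $P\cap\{g=0\}$, and the vertices of $\operatorname{conv}Z$ are vertices of $P$.

To attain the bound, take a $\delta$-polytope $Q$ with $U(\delta,p)$ vertices. Describe it by $p$ facet inequalities, repeated if necessary, and use (4). Let $V$ be the image under $\pi$ of $k$ affinely independent interior points. These vectors are positive and span $\operatorname{im}B$. Hence $DB=0$ for all $D\in\mathcal K(V)$, and $T_0(\mathcal K(V))=\pi(Q)$. □

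## 5. On the Construction of Minimal Zeros from the Defining Sets

### 5.1. A Fixed Number of Defining Vectors

By (3), only the action of the matrices of $\mathcal K$ on $\operatorname{span}V$ matters. The next lemma identifies the possible actions. Its proof is a local argument in the spirit of [2] and [3, Lemma 1].

**Lemma 2.** *Let $B,Y\in\mathbb R^{p\times r}$ with $\operatorname{rank}B=r$. There is $D\in\mathcal{COP}^p$ with $DB=Y$ if and only if*

**(a)** *$B^\top Y$ is symmetric, and*

**(b)** *whenever $B\mathbf z\ge0$, either $\mathbf z^\top B^\top Y\mathbf z>0$, or $\mathbf z^\top B^\top Y\mathbf z=0$ and $Y\mathbf z\ge0$.*

*In this case, $D$ can be chosen with $Z(D)\subset\operatorname{im}B$.*

**Proof.** Necessity follows from (1). For sufficiency, put $R:=(B^\top B)^{-1}B^\top$ and
$$D_n:=YR+R^\top Y^\top-R^\top B^\top YR+n\Pi_B,\qquad n=0,1,2,\dots$$
By (a), $D_n$ is symmetric and $D_nB=Y$.

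Suppose that no $D_n$ is copositive. Let $\mathbf u_n$ minimize its form over $T$, with value $\mu_n<0$. Along a subsequence, $\mathbf u_n\to\mathbf u\in T$. From
$$n\|\Pi_B\mathbf u_n\|^2<-\mathbf u_n^\top D_0\mathbf u_n$$
we obtain $\mathbf u=B\mathbf z$ for some $\mathbf z$, and also $\mathbf u^\top D_0\mathbf u\le0$. By (b), $D_n\mathbf u=Y\mathbf z\ge0$.

The optimality conditions give $(D_n\mathbf u_n)_l=\mu_n$ on $\operatorname{supp}\mathbf u_n$. For large $n$ in the subsequence, this support contains $\operatorname{supp}\mathbf u$. Hence
$$\mu_n=\mathbf u^\top D_n\mathbf u_n=(Y\mathbf z)^\top\mathbf u_n\ge0,$$
a contradiction. So some $D_n$ is copositive, and $D:=D_{n+1}$ has all the required properties. □

**Theorem 5.** *For each fixed $k$, there is a polynomial-time algorithm which, given $p$, a set $V\subset T$ of $k$ rational vectors and $\mathcal L$, computes all minimal zeros $\boldsymbol\tau$ of $\mathcal K(V,\mathcal L)$ and the sets $M(\boldsymbol\tau)$. The coordinates are returned as real algebraic numbers.*

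**Proof.** Let the $r\le k$ columns of $B$ be a basis of $\operatorname{span}V$ chosen from $V$, and write $\mathbf t(i)=B\mathbf v(i)$. By Lemma 2, the set $\mathcal Y:=\{DB:D\in\mathcal K\}$ is described by (a), (b) and the equations $(Y\mathbf v(i))_l=0$ for $l\in L(i)$, $i\in[k]$.

We first reduce the number of unknowns. Call $Y$ *sparse* if it has at most $r^2+1$ nonzero rows. Fix $Y\in\mathcal Y$ and $l_0\in[p]$, and denote the rows of $B$ and $Y$ by $B_l$ and $Y_l$. Apply Carathéodory's theorem for cones to the sum $\sum_{l\ne l_0}B_l^\top Y_l\in\mathbb R^{r\times r}$. It gives a nonnegative diagonal matrix $\Lambda$ such that
$$\Lambda_{l_0l_0}=1,\qquad B^\top\Lambda Y=B^\top Y,\qquad\Lambda Y\text{ is sparse}.$$
The matrix $\Lambda Y$ inherits all the conditions describing $\mathcal Y$.

Consequently, for $\boldsymbol\tau=B\mathbf z\in T$:

- $\boldsymbol\tau\in T_0(\mathcal K)$ if and only if $\mathbf z^\top B^\top Y\mathbf z=0$ for all sparse $Y\in\mathcal Y$;
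- a zero $\boldsymbol\tau$ is minimal if and only if it is not a convex combination of at most $r$ zeros different from $\boldsymbol\tau$;
- for a minimal zero, $l_0\in M(\boldsymbol\tau)$ if and only if $(Y\mathbf z)_{l_0}=0$ for all sparse $Y\in\mathcal Y$.

There are $O(p^{r^2+1})$ choices of the nonzero rows, and each choice leaves at most $r(r^2+1)$ unknown entries. So these three conditions are first-order formulas over the reals of polynomial size. Their degrees, their quantifier depth, and the number of free variables in each subformula are bounded in terms of $k$.

For a fixed number of variables, cylindrical algebraic decomposition eliminates quantifiers and computes algebraic sample points, with the signs of given polynomials at them, in polynomial bit complexity [13, Chapter 11]. We eliminate the quantifiers from the inside out. We then list the finitely many minimal zeros and test the third condition at each of them. □

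### 5.2. An Arbitrary Number of Defining Vectors

The reduction below encodes cliques as points of a polytope lying on a sphere, an idea used for norm maximization in [14]. A related tangency condition appears in the study of uniqueness of nonnegative factorizations [15]. The additional step here is to make a few prescribed zeros force these points.

**Theorem 6.** *Given $k$ linearly independent rational vectors $V\subset T$, with $k$ and $p$ part of the input, it is coNP-hard to decide whether $V_0(\mathcal K(V))=V$. Under ETH, this cannot be decided in time $f(k)N^{o(k)}$ for any computable function $f$, where $N$ is the input size.*

**Proof.** Deciding whether an $n$-vertex graph $G$ has a clique of size $m$ is NP-hard, and under ETH it cannot be done in time $f(m)n^{o(m)}$ [16]. By adding vertices adjacent to all others, we may assume that $m=(4^a-1)/3$ with $a\ge2$. This replaces $m$ by at most $4m+1$. Put $d:=3m$ and $k:=d+1=4^a$.

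*The prescribed points.* Index the coordinates of $\mathbb R^d$ by the nonzero elements $w\in\mathbb F_2^{2a}$. Let $H$ be the set of $\mathbf x\in\{\pm1\}^d$ satisfying

$$x_wx_{w'}=x_{w+w'}\qquad\text{for all }w\ne w'.\tag{10}$$

The vectors $\bar{\mathbf x}$, $\mathbf x\in H$, are the $k$ characters of $\mathbb F_2^{2a}$. They form an orthogonal basis of $\mathbb R^k$, and the mean of $\bar{\mathbf x}\bar{\mathbf x}^\top$ over $H$ is the identity matrix.

*The polytope.* Label the vertices of $G$ by $3,\dots,n+2$. For a vertex $j$, let $O_j$ be the orbit of
$$\Big(\frac{j^2-2j-1}{j^2+1},\ \frac{j^2+2j-1}{j^2+1},\ 1\Big)$$
under sign changes and permutations of coordinates. Put $O_0:=\{\pm1\}^3$. All these orbits lie on the sphere $\|\mathbf u\|^2=3$. They are disjoint, since the smallest displayed coordinate lies in $(0,1)$ and increases with $j$. On each orbit, $\mathbf u$ has mean zero and the mean of $\mathbf u\mathbf u^\top$ is the identity matrix. Let $O$ be the union of the orbits.

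Split $\mathbf x\in\mathbb R^d$ into $m$ blocks $\mathbf x^1,\dots,\mathbf x^m\in\mathbb R^3$ in any fixed way. An assignment of values $\mathbf u_1,\mathbf u_2,\mathbf u_3\in O$ to three distinct blocks $c_1,c_2,c_3$ is *allowed* in two cases:

- all three values lie in $O_0$ and satisfy every relation (10) involving only these blocks;
- the values lie in the orbits of the three vertices of a triangle of $G$.

Put $\varepsilon:=\min\{3-\mathbf u^\top\mathbf u':\mathbf u,\mathbf u'\in O,\ \mathbf u\ne\mathbf u'\}>0$. Let $Q$ be the set of $\mathbf x\in(\operatorname{conv}O)^m$ such that

$$\mathbf u_1^\top\mathbf x^{c_1}+\mathbf u_2^\top\mathbf x^{c_2}+\mathbf u_3^\top\mathbf x^{c_3}\le9-\varepsilon\tag{11}$$

for every assignment that is not allowed. Since $\operatorname{conv}O$ is three-dimensional, a rational inequality description of $Q$ can be computed in polynomial time.

On $(\operatorname{conv}O)^m$ we have $\|\mathbf x\|^2\le d$, with equality exactly on $O^m$. A point of $O^m$ violates (11) exactly when its blocks $c_1,c_2,c_3$ take the assigned values. Therefore the points of $Q$ with $\|\mathbf x\|^2=d$ are those of $H$ and those of the products $O_{j_1}\times\dots\times O_{j_m}$, where $\{j_1,\dots,j_m\}$ is a clique of size $m$. In particular, $\dim Q=d$.

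Using (4), put $V:=\pi(H)$. We show that $V_0(\mathcal K(V))=V$ if and only if $G$ has no clique of size $m$.

*Suppose that such a clique exists.* Let $X$ be a corresponding product of orbits. The mean of $\bar{\mathbf x}\bar{\mathbf x}^\top$ over $X$ is also the identity. Thus, for $D\in\mathcal K(V)$, the function $\bar{\mathbf x}^\top B^\top DB\bar{\mathbf x}$ has the same mean over $X$ as over $H$, namely zero. This function is nonnegative on $Q$, so $\pi(X)\subset T_0(\mathcal K(V))$. The points of $X$ lie on the sphere and are not in $H$, so they are not in $\operatorname{conv}H$. Hence $V_0(\mathcal K(V))\ne V$.

*Suppose that no such clique exists.* Put $A:=\operatorname{diag}(d,-1,\dots,-1)$. On the cone $\{\mathbf z:B\mathbf z\ge0\}$, the form $\mathbf z^\top A\mathbf z$ is nonnegative and vanishes exactly on the rays through $\bar{\mathbf x}$, $\mathbf x\in H$. For such $\mathbf x$, first-order optimality gives $\mathbf z^\top A\bar{\mathbf x}\ge0$ on this cone. By Farkas' lemma,
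$$A\bar{\mathbf x}=B^\top\mathbf y(\mathbf x)\quad\text{for some }\mathbf y(\mathbf x)\ge0.$$
Define $Y$ on the basis $\{\bar{\mathbf x}:\mathbf x\in H\}$ by $Y\bar{\mathbf x}:=\mathbf y(\mathbf x)$. Then $B^\top Y=A$, and conditions (a) and (b) hold. Lemma 2 gives a copositive matrix $D$ with $Z(D)=V$. Hence $V_0(\mathcal K(V))=V$.

The reduction takes polynomial time, and $k$ is linear in the clique size. Both assertions follow. □

## 6. Examples

In [3, Example 5], the additional zeros already follow from the linear equations defining the face, without any use of copositivity. The first example shows that five vectors in order six suffice for this stronger effect.

**Example 1.** Let $d=3$, $p=6$ and $\pi(\mathbf x)=\frac13(\mathbf x,\mathbf e-\mathbf x)$. The four vectors (7) force eight isolated zeros. Add $\pi(\mathbf 0)$ to them, and let $D$ be any *symmetric* matrix with $(D\mathbf t)_l=0$ for each of these five vectors $\mathbf t$ and each $l\in\operatorname{supp}\mathbf t$.

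The coordinates of $D\pi(\mathbf x)$ are affine in $\mathbf x$. For $j\in[3]$, the imposed equations give
$$(D\pi(\mathbf x))_{3+j}=\alpha_jx_j,\qquad(D\pi(\mathbf x))_j=\alpha'_j(1-x_j)+\gamma_j(x_{j+1}-x_{j+2}),$$
where the indices of $x$ and $\gamma$ are taken modulo 3. Symmetry of $\pi(\mathbf x')^\top D\pi(\mathbf x)$ in $\mathbf x,\mathbf x'$ yields $\gamma_j=-\gamma_{j+1}$, so all $\gamma_j$ vanish. Thus the same equations hold at all eight points of $\pi(\{0,1\}^3)$.

The second example shows that Theorem 1 needs nonnegativity on the whole simplex, and not only on the section containing the zeros.

**Example 2.** Let $Q$ be a $p$-gon inscribed in the unit circle, with $p\ge5$. Through (4), the function $1-\|\mathbf x\|^2$ defines a quadratic form on $\operatorname{im}B$. This form is nonnegative on $T\cap\operatorname{im}B$ and has $p$ isolated zeros there. Since $p>2^2$, no copositive matrix has this zero set. Hence the matrices $\pi(\mathbf x)\pi(\mathbf x)^\top$, for the vertices $\mathbf x$ of $Q$, generate a face of the completely positive cone that is not exposed. The existence of such faces for $p\ge5$ is due to Zhang [17].

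## 7. Summary of the Results and Conclusions

In Scenario C of [3], only a defining pair $\{V,\mathcal L\}$ of a face is available. Our results show what can then be said from the number $k$ of defining vectors.

**A.** If $k\le3$, the zero set has at most $k$ pieces. In particular, if it is finite, then it equals $V$.

**B.** If $k\ge4$, the zero set has at most $2^{k-1}$ pieces. This number occurs exactly in the orders $p\ge2k-2$, and only for vertex sets of combinatorial cubes.

**C.** If $k\ge2$ and $p\ge5(k-1)$, there are at most $U(k-1,p)$ minimal zeros, and this bound is attained.

**D.** If $k$ is fixed and $V$ is rational, the minimal zeros and the sets $M(\boldsymbol\tau)$ can be found in polynomial time. These are the data of the strongest scenario in [3]. For unrestricted $k$, even testing $V_0=V$ is coNP-hard.

We have not determined the maximum number of minimal zeros for $p<5(k-1)$, or the maximum number of isolated zeros for $p<2k-2$. In the latter range, the problem includes that of finding the largest number of isolated zeros of a copositive matrix of a given order.
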